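# Testing Counterfactual Augmentation under Unknown Entanglement via Repeated Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference after counterfactual data augmentation assumes that the augmentation is valid: it keeps the features of interest and, given those features, makes the nuisance independent of the outcome. Zhou and Sun (2026) argue that this cannot be tested when the features are entangled. We study how far that impossibility extends when the entanglement is an arbitrary measurable map and the null hypothesis is that some representation makes the augmentation valid. Among mechanisms that preserve the covariate distribution, validity is equivalent to a family of quadratic moment inequalities. Two draws per observation then give a finite-sample test that is consistent against every invalid mechanism of this kind.

For the same null we obtain sharp limits in Zhou and Sun's Gaussian model, with spurious strength $\rho$ and a mechanism that retains a fraction $\lambda$ of the nuisance residual. We find exactly the values of $\lambda$ against which one draw has no power; they include all of $(0,1)$. With $n$ observations, $2\le m=o(\sqrt n)$ draws each and $\lambda\to0$, the best power at level $\alpha$ is $\Phi\big(4\rho^2\lambda^2\sqrt{nm(m-1)/2}-z_\alpha\big)+o(1)$. Detecting all invalidity that dominates the sampling error therefore takes order $\sqrt n$ draws per observation. Applying the mechanism to its own output achieves this with two.

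## 1 Introduction

Counterfactual data augmentation (CDA) protects a predictor against spurious correlation by training it on examples whose nuisance features have been redrawn (Kaushik et al., 2020). Zhou and Sun (2026) develop large-sample inference for the resulting estimator, with $m$ independent draws per observation. Its interpretation requires the augmentation to be valid. Their Proposition 4 states that, when features are entangled, one observed law can have both a valid and an invalid latent representation. They conclude that validity is untestable and turn to sensitivity analysis.

That proposition does not say whether the data can rule out *every* valid representation. An analyst who cannot observe the latent features needs exactly this check, since a rejection would discredit the augmentation however those features are defined. In this article we determine when such a rejection is possible and how many draws it takes.

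The article makes four contributions.

(i) For *calibrated* mechanisms, which leave the covariate law unchanged, we characterize validity by moment inequalities. These yield a two-draw test that is consistent against all calibrated alternatives (Theorems 1 and 2).

(ii) For the calibrated null and Gaussian alternatives, we find the exact region where one draw is powerless, and the limiting power envelope, with its constant, for $2\le m=o(\sqrt n)$ (Theorems 3 and 4).

(iii) For noisy binary outcomes, we prove a finite-sample lower bound of the same order for every calibrated mechanism whose density is uniformly close to that of exact resampling (Theorem 5).

(iv) We show that two *serial* draws, the second made from the first, detect invalidity at the parametric rate. This test needs only a *settled* mechanism, for which a second application leaves the covariate law unchanged (Theorem 6 and Proposition 2).

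Table 1 summarizes the Gaussian case. All lower bounds allow the null model an arbitrary measurable entanglement.

**Table 1.** Order of the smallest detectable $\lambda>0$ in the model of Section 2.2. "None" means that power cannot exceed the level at any sample size.

| Null hypothesis | One draw | $2\le m=o(\sqrt n)$ parallel draws | Two serial draws |
|---|---|---|---|
| Valid and calibrated | none | $n^{-1/4}m^{-1/2}$ | $n^{-1/2}$ |
| Valid and settled | none | none | $n^{-1/2}$ |
| Valid | none | none | none |

## 2 Methodology

### 2.1 Framework and Notation

All spaces are standard Borel and all functions are measurable. A *model* consists of the law of a covariate–outcome pair $(Z,Y)$ and a Markov kernel $\mathcal A$ on the covariate space. Write $\pi$ for the law of $Z$ and $\mathcal A\phi(z)=\int\phi\,d\mathcal A(z,\cdot)$. The analyst observes $n$ independent units, each consisting of $(Z,Y)$ and one of the following:

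- *$m$ parallel draws* $\tilde Z_1,\dots,\tilde Z_m$, independent with law $\mathcal A(Z,\cdot)$ given $(Z,Y)$. This is the scheme of Zhou and Sun.
- *Two serial draws* $Z'\sim\mathcal A(Z,\cdot)$ and $Z''\sim\mathcal A(Z',\cdot)$, each made with fresh randomness.

**Definition 1 (Validity and calibration).** A model is *valid* if there is a function $h$ such that
$$W:=h(Z)=h(Z')=h(Z'')\ \text{ a.s.},\qquad Z'\perp Y\mid W .$$
It is *calibrated* if $\pi\mathcal A=\pi$, and *settled* if $\pi\mathcal A^2=\pi\mathcal A$. We write $\mathcal H_{\rm cal}\subset\mathcal H_{\rm set}\subset\mathcal H_{\rm all}$ for the valid models that are calibrated, settled and unrestricted.

Suppose that $Z$ is an injective function of latent features $(X_1,X_2)$, that $\mathcal A$ keeps $X_1$, and that $\tilde X_2\perp Y\mid X_1$. Then the model is valid with $W=X_1$. Conversely, if $\mathcal A$ keeps $X_1$ and every preserved feature is a function of $X_1$, Definition 1 implies $\tilde X_2\perp Y\mid X_1$.

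For a mechanism that keeps $X_1$, calibration means that it reproduces the law of $X_2$ given $X_1$. Zhou and Sun's sensitivity model imposes this on the first two moments. Their three constructions are marginal resampling, conditional generation and masking. With the resampling law held fixed, each satisfies $\mathcal A^2=\mathcal A$ and belongs to $\mathcal H_{\rm set}$.

Fix $\alpha\in(0,1/2)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. A possibly randomized test has *level $\alpha$ over $\mathcal H$* if, at the given sample size, it rejects with probability at most $\alpha$ under every model in $\mathcal H$.

### 2.2 The Gaussian Model

Zhou and Sun's running example is
$$Y=X_1+U,\qquad X_2=\rho Y+U^*,\qquad Z=M(X_1,X_2)^\top,$$
where $X_1,U,U^*$ are independent standard normal, $\rho\ne0$ and $M$ is invertible. Put
$$V=\frac{X_2-\rho X_1}{\sqrt{1+\rho^2}},\qquad r=\operatorname{Corr}(U,V)=\frac{\rho}{\sqrt{1+\rho^2}}.$$
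The three null hypotheses are invariant under bijections of the covariate space, so we may take $Z=(X_1,V)$. For $|\lambda|<1$, let $\mathcal A_\lambda$ keep $X_1$ and replace $V$ by
$$\tilde V=\lambda V+\sqrt{1-\lambda^2}\,N,\qquad N\sim\mathcal N(0,1).$$

This mechanism is calibrated, and its residual partial correlation with the outcome is $\gamma=r\lambda$. For $\lambda\neq0$ it is invalid by Theorem 1 below, because $\mathbb E[YV']=r\lambda$ differs from $\mathbb E[YV'']=r\lambda^2$. In the population regression of $Y$ on $(X_1,\tilde X_2)$, the coefficient of $X_1$ is $1-r^2\lambda$. Thus $\lambda$ also measures the bias of the augmented estimator.

### 2.3 Comparison with Related Tests

Shah and Peters (2020) showed that conditional independence given an observed continuous variable admits no nontrivial test. Neykov et al. (2021) obtained minimax rates under smoothness. Lemma 1 adapts Shah and Peters's device of hiding information in the fine digits of a variable. Here the conditioning variable is unknown, and the null model must also preserve it and be calibrated. These constraints are what make testing possible.

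Lee and Barber (2021) and Lee et al. (2023) use repeated covariate values to escape distribution-free impossibility results in regression. Fourth-root rates are familiar from mixture models (Chen, 1995). The terms "parallel" and "serial" follow Besag and Clifford (1989), and Monteiro et al. (2023) use repeated application as an empirical diagnostic for counterfactual image generators.

Von Kügelgen et al. (2021) identify the preserved features from the law of augmented pairs. Akbar et al. (2026), like Zhou and Sun, handle a misspecified augmentation by sensitivity analysis. To our knowledge, the inequality (1), the least favorable model of Proposition 1 and the resulting detection limits are new.

## 3 Testable Implications of Validity

For bounded functions $a$ of the outcome and $\phi,g$ of the covariate, write $a=a(Y)$, $S=\mathcal A\phi(Z)$ and $D=g(Z)-\mathcal Ag(Z)$.

**Theorem 1 (Characterization of validity).** *For a calibrated model, the following are equivalent.*

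*(a) The model is valid.*

*(b) For all bounded $a,\phi,g$,*
$$J(a,\phi,g):=\mathbb E[(S-a+D)^2]+4\,\mathbb E[aD]\ \ge\ 0.\tag{1}$$

*(c) The pairs $(Y,Z')$ and $(Y,Z'')$ have the same law.*

*Proof.* See Supplementary Section S1.

The preserved feature does not appear in (1). Since $J$ is quadratic in the kernel, two parallel draws estimate it without bias. For $m\ge2$, put $F_j=\phi(\tilde Z_j)-a+g(Z)-g(\tilde Z_j)$ and
$$K=\frac1{m(m-1)}\sum_{j\ne l}F_jF_l+\frac{4a}{m}\sum_{j=1}^m\{g(Z)-g(\tilde Z_j)\}.\tag{2}$$
Conditional independence of the draws gives $\mathbb EK=J$.

**Theorem 2 (Two draws suffice).** *For $m\ge2$ parallel draws, there is a sequence of tests with level $\alpha$ over $\mathcal H_{\rm cal}$ for every $n$, whose type II error decays exponentially under each fixed calibrated invalid model.*

*Proof.* Fix countable generating algebras on the outcome and covariate spaces. Enumerate the triples $(a,\phi,g)$ of rational-valued simple functions on these algebras. For the $k$th triple, let $B_k>0$ bound $|K|$ and let $\bar K_k$ be the sample mean of (2). Reject if, for some $k\ge1$,
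$$\bar K_k<-B_k\sqrt{2\log(2^k/\alpha)/n}.$$
Theorem 1, Hoeffding's inequality and a union bound give level $\alpha$.

Under any calibrated model, $\mathcal A$ is a contraction on $L^2(\pi)$, so $J$ is continuous in the $L^2$ norms of its arguments. The enumerated triples are dense in these norms. If the model is invalid, one of them has $J<0$, and Hoeffding's inequality for that triple bounds the type II error. ∎

## 4 Detection Limits with Finitely Many Draws

### 4.1 Hidden Coordinates

Let $Z=(X_1,V)$ with $V$ real. An *extended model* has covariate $(X_1,V,H)$. Its *visible law* is the law of the data after all $H$ coordinates are deleted.

An injection $\Psi$ from the extended covariate space to the original one transports an extended model to an ordinary model, whose kernel we take to be the identity outside the image of $\Psi$. Validity, calibration and settledness are preserved. The map $\Psi$ plays the role of an unknown nonlinear entanglement.

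**Lemma 1 (Hiding a coordinate).** *Let $Q$ be the visible law of an extended model, for parallel or serial draws. Suppose that, under $Q$, the $V$ coordinates have a joint Lebesgue density given the outcomes and the $X_1$ coordinates. Then $Q$ is a total variation limit of mixtures of data laws of transported models. The injections can be chosen to preserve $X_1$ and $\mathbf 1\{V\ge0\}$.*

*Proof.* See Supplementary Section S2.

In particular, if the extended model is valid and calibrated, every test of level $\alpha$ over $\mathcal H_{\rm cal}$ rejects with probability at most $\alpha$ under $Q$. The same holds for the other two nulls.

### 4.2 A Least Favorable Valid Model

**Proposition 1 (A valid imitation of $\mathcal A_\lambda$).** *Suppose that $0<|\lambda|<1$ and*
$$1+\lambda+4\rho^2\lambda(1-\lambda)\ge0.\tag{3}$$
*There is a valid, calibrated extended model that keeps $X_1$ and in which $(X_1,V,Y)$ has the law of Section 2.2. Its residuals $(\tilde V_j-\lambda V)/\sqrt{1-\lambda^2}$ are jointly normal and independent of $(X_1,V,Y)$, with mean zero, variance one and common correlation*
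$$\kappa=\frac{4\rho^2\lambda^2(1-\lambda)}{(1+\lambda)\{1+4\rho^2\lambda(1-\lambda)\}}\in(0,1].\tag{4}$$

*Proof.* See Supplementary Section S3.

Under $\mathcal A_\lambda$ the same residuals are independent. An invalidity of order $\lambda$ can thus be exchanged for a correlation of order $\lambda^2$ between draws, which a single draw cannot reveal.

Let $\beta_{n,m}(\lambda)$ be the *power envelope*: the supremum of the power against $\mathcal A_\lambda$ over all tests that use $m$ parallel draws and have level $\alpha$ over $\mathcal H_{\rm cal}$.

**Theorem 3 (Exact region of untestability with one draw).** *Let $0<|\lambda|<1$. If (3) holds, as it does for every $\lambda\in(0,1)$, then $\beta_{n,1}(\lambda)=\alpha$ for all $n$. Otherwise $\beta_{n,1}(\lambda)\to1$.*

*Proof.* See Supplementary Section S3.

### 4.3 The Power Envelope

**Theorem 4 (Sharp detection boundary).** *Fix $\rho\ne0$. Let $m=m_n\ge2$ and $0\ne\lambda_n\to0$, and suppose that*
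$$4\rho^2\lambda_n^2\sqrt{nm(m-1)/2}\ \longrightarrow\ \sigma\in[0,\infty].$$

*(a) For any such sequence, $\limsup_n\beta_{n,m}(\lambda_n)\le\Phi(\sigma-z_\alpha)$.*

*(b) If $m=o(\sqrt n)$, then $\beta_{n,m}(\lambda_n)\to\Phi(\sigma-z_\alpha)$.*

*Proof.* See Supplementary Section S4.

Part (b) shows that the model of Proposition 1 is asymptotically least favorable in the whole nonparametric class $\mathcal H_{\rm cal}$.

**Implications for practice.** If $m=o(\sqrt n)$, one can choose $n^{-1/2}\ll\lambda_n\ll n^{-1/4}m^{-1/2}$. The bias $r^2\lambda_n$ then dominates the $n^{-1/2}$ sampling error, yet no test has limiting power above $\alpha$. If instead $m\ge c\sqrt n$ for some $c>0$, every sequence $\lambda_n\to0$ with $n\lambda_n^2\to\infty$ is detected: keep $\lceil1/|\lambda_n|\rceil$ draws and apply part (b). A fixed number of draws gives root-$n$ estimation, but checking validity to the same precision takes order $\sqrt n$ parallel draws.

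### 4.4 Beyond the Gaussian Model

**Theorem 5 (A nonparametric lower bound).** *Let $Y\in\{-1,1\}$ satisfy $|\mathbb E[Y\mid Z]|\le1-2c$, where $0<c\le1/2$. Let the law $\pi_x$ of $V$ given $X_1=x$ have a Lebesgue density. Suppose that $\mathcal A$ is calibrated, keeps $X_1$, and redraws $V$ with density $q_x(v,\cdot)$ relative to $\pi_x$, where $|q_x-1|\le\epsilon\le c^2/8$. For all $n,m\ge1$, every test that uses $m$ parallel draws and has level $\alpha$ over $\mathcal H_{\rm cal}$ has power at most*
$$\alpha+410\,c^{-4}\epsilon^2\sqrt{nm(m-1)}$$
*against this model.*

*Proof.* See Supplementary Section S5.

The residual dependence $\mathbb E[Y\mid\tilde Z_1]-\mathbb E[Y\mid X_1]$ can be of order $\epsilon$. The fourth-root barrier therefore applies to each of these alternatives, even for a test designed against it.

## 5 Iterated Augmentation

Serial draws test condition (c) of Theorem 1 directly. For $|a|,|\phi|\le1$, define
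$$\delta(a,\phi)=\mathbb E\big[a(Y)\{\phi(Z')-\phi(Z'')\}\big].$$
Let $\hat\delta$ be its sample version and put $t_n=\sqrt{8\log(2/\alpha)/n}$.

**Theorem 6 (Root-$n$ detection with serial draws).** *The test that rejects when $|\hat\delta|>t_n$ has level $\alpha$ over $\mathcal H_{\rm set}$. It has power at least $1-\alpha$ against every model with $|\delta(a,\phi)|\ge2t_n$.*

*In the Gaussian model with $\lambda_n\to0$, the choice $a=\operatorname{sign}Y$, $\phi=\operatorname{sign}V$ gives power tending to one if $n\lambda_n^2\to\infty$. If $n\lambda_n^2\to0$, no test based on two serial draws with level $\alpha$ over $\mathcal H_{\rm cal}$ has limiting power above $\alpha$.*

*Proof.* In a valid settled model, $(W,Z')$ and $(W,Z'')$ have the same law, and both $Z'$ and $Z''$ are independent of $Y$ given $W$. Hence $\delta=0$. Under any model, Hoeffding's inequality gives $\mathbb P(|\hat\delta-\delta|\ge t)\le2e^{-nt^2/8}$. This proves the first two claims.

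In the Gaussian model,
$$\delta=\tfrac2\pi\big\{\arcsin(r\lambda/\sqrt2)-\arcsin(r\lambda^2/\sqrt2)\big\},$$
which has exact order $\lambda$ as $\lambda\to0$. Finally, $\mathcal A_0$ is valid and calibrated, and the Kullback–Leibler divergence of the data law under $\mathcal A_\lambda$ from that under $\mathcal A_0$ is $-n\log(1-\lambda^2)$. Pinsker's inequality proves the last claim. ∎

Parallel draws provide neither the uniform power nor the larger null of Theorem 6. Call a model with $Z=(X_1,V)$ *regular* if $\mathcal A$ keeps $X_1$, $V$ has a Lebesgue density given $(X_1,Y)$, and the redrawn $V$ has a Lebesgue density under every $\mathcal A(z,\cdot)$.

**Proposition 2 (What further draws cannot achieve).** *Fix any $n$ and $m$.*

*(a) For real $Y$, every parallel-draw test of level $\alpha$ over $\mathcal H_{\rm cal}$ has worst-case power at most $\alpha$ over calibrated models with $\delta(\operatorname{sign}Y,\operatorname{sign}V)=1/4$.*

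*(b) Every parallel-draw test of level $\alpha$ over $\mathcal H_{\rm set}$ has power at most $\alpha$ against every regular model.*

*(c) Every parallel-draw or serial-draw test of level $\alpha$ over $\mathcal H_{\rm all}$ has power at most $\alpha$ against every regular model.*

*Proof.* (a) Let $X_1$ be constant, $V$ standard normal, $Y=\operatorname{sign}V$, and $H$ an independent fair bit. Redraw $V$ from the standard normal law, conditioned on keeping its sign when $H=1$.

If the kernel keeps $H$, the extended model is calibrated and valid, with $W=H\operatorname{sign}V$. If it redraws $H$ independently, the model is calibrated and $\delta=1/2-1/4$. The two models have the same visible law under parallel draws. Lemma 1 for the first bounds the rejection probability under this law by $\alpha$. Lemma 1 for the second then gives the claim.

(b) Start with $H=V$. Let the kernel keep $(X_1,H)$ and redraw $V$ according to $\mathcal A((X_1,H),\cdot)$. This extended model is valid and settled, and it reproduces the law of the parallel draws. Apply Lemma 1.

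(c) Start with $H=Y$. Let the kernel keep $H$ and apply $\mathcal A$ to $Z$. This extended model is valid with $W=H$ and reproduces the law of the data. Apply Lemma 1. ∎

## 6 Discussion and Conclusion

Whether validity can be refuted depends on how the draws are made. Under calibration, a second parallel draw makes every fixed invalid mechanism detectable. Against the Gaussian alternatives, the resulting boundary is $n^{-1/4}$, and it falls to $n^{-1/2}$ when the second draw is made from the first.

**Relation to sensitivity analysis.** The tests refute validity jointly with calibration or settledness. Failure to reject does not show that the preserved feature is the one the analyst intended: the identity mechanism is valid under Definition 1. Sensitivity analysis remains relevant for that question.

**Scope.** The lower bounds use nonsmooth entanglements and do not apply if the mixing is known to be linear. The tests that approach the envelope in Theorem 4 are tuned to the alternative. The test of Theorem 2 needs no tuning, but we do not claim that it attains the envelope. When $m$ is not $o(\sqrt n)$, we have not shown that the bound in Theorem 4(a) is attained.

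## Supplementary Material

### S1 Proof of Theorem 1

We first prove (1) in a form that lets $a$ depend on an approximately preserved feature. This is needed later because $U=Y-X_1$ is not a function of $Y$ alone.

**Lemma S1.** *Consider a model in $\mathcal H_{\rm cal}$. Let $k$ be a real function of the covariate and put $p=\mathbb P\{k(Z')\ne k(Z)\}$. Define $J$ by (1) with $a=a(Y,k(Z))$. If $|a|,|\phi|,|g|\le B$, then $J\ge-40B^2p$.*

*Proof.* Write $T=\mathbb E[\phi(Z)\mid W,k(Z)]=\tau(W,k(Z))$ with $|\tau|\le B$. Put $T'=\tau(W,k(Z'))$ and $a'=a(Y,k(Z'))$. Then $(T',a')=(T,a)$ outside an event of probability $p$.

Calibration and preservation of $W$ imply that $(W,Z')$ has the law of $(W,Z)$. Validity implies $Z'\perp Y\mid(W,k(Z'))$. Hence $\mathbb E[\phi(Z')\mid W,k(Z'),Y]=T'$, and
$$\mathbb E[T'\{T'-\phi(Z')\}]=0,\qquad \mathbb E[Tg(Z)]=\mathbb E[T'g(Z')],\qquad \mathbb E[a'\{\phi(Z')-T'\}]=0 .$$
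Replace $(T',a')$ by $(T,a)$ in these identities and condition on $(Z,Y)$. This gives
$$|\mathbb E[T(T-S)]|\le4B^2p,\qquad|\mathbb E[TD]|\le2B^2p,\qquad|\mathbb E[a(S-T)]|\le4B^2p .$$
The lemma follows by taking expectations in the algebraic identity
$$(S-a+D)^2+4aD=(2T-S-a-D)^2-4T(T-S)+4TD-4a(S-T).\qquad∎$$

*(a) implies (b).* Apply Lemma S1 with constant $k$.

*(b) implies (c).* For bounded $\psi$, take $\phi=\psi-\mathcal A\psi$ and $g=-\mathcal A\psi$. Then $D=-S$, and for every real $t$,
$$0\le J(ta,\phi,g)=t^2\,\mathbb E[a^2]-4t\,\mathbb E\big[a(Y)\{\psi(Z')-\psi(Z'')\}\big].$$
The coefficient of $t$ must vanish. Since $a$ and $\psi$ are arbitrary, (c) follows.

*(c) implies (a).* For $C$ in a countable algebra generating the outcome $\sigma$-field, let $f_C(z)=\mathbb P(Y\in C\mid Z'=z)$. The Markov property and (c) give
$$\mathbb E[f_C(Z')f_C(Z'')]=\mathbb E[\mathbf 1_C(Y)f_C(Z'')]=\mathbb E[\mathbf 1_C(Y)f_C(Z')]=\mathbb E[f_C(Z')^2].$$
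Since $Z'$ and $Z''$ have the same law, $f_C(Z')=f_C(Z'')$ almost surely. By calibration, $(Z,Z')$ has the law of $(Z',Z'')$, so also $f_C(Z)=f_C(Z')$. Thus $h=(f_C)_C$ is preserved. The law of $Y$ given $Z'$ depends only on $h(Z')$, which is the required conditional independence. ∎

### S2 Proof of Lemma 1

Fix a Borel injection $u$ from the space of pairs $(V,H)$ into $[0,1)$. For an integer $L$, define a random bijection $\chi$ of $[0,1)$, independent of the data, as follows. Cut $[0,1)$ into $L$ equal intervals, permute them uniformly, and rotate each by an independent uniform shift. For an integer $k$, let
$$\Psi(X_1,V,H)=\Big(X_1,\ \frac{\lfloor kV\rfloor+\chi(u(V,H))}{k}\Big).$$
The fractional part of $k$ times the second coordinate determines $(V,H)$, so $\Psi$ is injective. A Borel injection has a Borel image and a Borel inverse, so the transported model is well defined. The map preserves $X_1$ and $\mathbf 1\{V\ge0\}$.

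Data from the transported model are obtained by applying $\Psi$ to each covariate value in the extended data. Let $\ell$ be the number of these values. Their $V$ coordinates are almost surely distinct. Their $u$ values therefore lie in distinct intervals with probability tending to one as $L\to\infty$. On that event, given the extended data, their images under $\chi$ are within total variation distance $\ell^2/L$ of independent uniform variables.

The mixture over $\chi$ consequently converges to the law $Q_k$ obtained from $Q$ by redrawing each $V$ coordinate uniformly in its cell of length $1/k$. Given the outcomes and the $X_1$ coordinates, the density of $Q_k$ is the cellwise average of the density of $Q$. Cellwise averages of an integrable function converge to it in $L^1$. By dominated convergence over the conditioning variables, $Q_k\to Q$ in total variation. ∎

### S3 Proofs of Proposition 1 and Theorem 3

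*Proof of Proposition 1.* Put $d=1+4\rho^2\lambda(1-\lambda)$. It is positive for $\lambda>0$, and (3) gives $d\ge-\lambda>0$ for $\lambda<0$. Moreover,
$$(1+\lambda)d-4\rho^2\lambda^2(1-\lambda)=1+\lambda+4\rho^2\lambda(1-\lambda)\ge0,$$
so $0<\kappa\le1$. Set $\eta=\kappa(1-\lambda^2)=4\rho^2\lambda^2(1-\lambda)^2/d$. The quadratic equation
$$x^2+\rho^2(\lambda-x)^2+(1-\lambda)^2x^2/\eta=x\tag{5}$$
has discriminant $d-4\rho^2\lambda^2(1-\lambda)^2/\eta=0$. Let $x$ be its root.

Take independent standard normal variables $X_1,V,\zeta,\xi$, let $H=(\zeta,\xi)$, and define
$$U=rV+\sqrt{1-r^2}\,\zeta,\qquad Y=X_1+U,\qquad T=xV+\rho(\lambda-x)\zeta+\frac{(1-\lambda)x}{\sqrt\eta}\,\xi .$$
The kernel keeps $X_1$ and draws
$$\tilde V=\lambda V+\sqrt\eta\,\xi+\sqrt{1-\lambda^2-\eta}\,N\tag{6}$$
with fresh standard normal $N$. It then draws $\tilde H$ from the conditional law of $H$ given $(V,T)$, evaluated at $(\tilde V,T)$.

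Using (5) and $\rho\sqrt{1-r^2}=r$, we find
$$\mathbb E[\tilde V^2]=1,\qquad\mathbb E[TV]=\mathbb E[T\tilde V]=\mathbb E[T^2]=x,\qquad\mathbb E[TU]=\mathbb E[\tilde VU]=r\lambda .$$
Thus $(\tilde V,T)$ has the law of $(V,T)$, and so $(\tilde V,\tilde H,T)$ has the law of $(V,H,T)$. The kernel is therefore calibrated and preserves $W=(X_1,T)$.

The variable $\tilde V-T$ is jointly normal with $(X_1,T,U)$ and uncorrelated with it, hence independent of it. The new covariate is a function of $W$, $\tilde V-T$ and fresh randomness, so the model is valid. The stated law of the residuals follows from (6). ∎

*Proof of Theorem 3.* If (3) holds and $m=1$, the visible law in Proposition 1 equals the data law under $\mathcal A_\lambda$. Lemma 1 bounds the power by $\alpha$, and the trivial randomized test attains $\alpha$.

Suppose that (3) fails. For $a=a(Y,X_1)$, $\phi$ and $g$ bounded by $B$, consider
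$$K^\circ=F_1^2+4a\{g(Z)-g(\tilde Z_1)\}+40B^2I,$$
where $I$ indicates that $Z$ and $\tilde Z_1$ have different $X_1$ coordinates. By Jensen's inequality and Lemma S1, $\mathbb EK^\circ\ge0$ throughout $\mathcal H_{\rm cal}$.

Under $\mathcal A_\lambda$ we have $I=0$. Consider first the unbounded choices $a=sU$, $g=tV$ and $\phi=\{t-\lambda(t-sr)\}V$, for real $s,t$. The first two terms of $K^\circ$ then have mean
$$s^2(1-\lambda^2r^2)+t^2(1-\lambda^2)+2str(1-\lambda)^2 .$$
This form takes a negative value if and only if $r^2(1-\lambda)^4>(1-\lambda^2r^2)(1-\lambda^2)$. That condition reduces to $r^2(1-3\lambda+4\lambda^2)>1+\lambda$, which is the negation of (3).

The mean stays negative when the three functions are truncated at a large enough level $B$. The Hoeffding test of $\mathbb EK^\circ\ge0$ then has level $\alpha$ and power tending to one. ∎

### S4 Proof of Theorem 4

Write $\lambda=\lambda_n$.

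**Part (a).** We may assume $\sigma<\infty$. For large $n$, (3) holds and $\kappa<1$. Also $\kappa\sim4\rho^2\lambda^2$ and $m\kappa\to0$. By Lemma 1, every test under consideration has level $\alpha$ under the visible law $Q$ of Proposition 1.

The two data laws differ only in the residuals. An orthogonal transformation within each unit turns the residuals into $nm$ independent centered normal variables. Under $\mathcal A_\lambda$ their variances are one. Under $Q$ they are $1+d_i$, where $d_i=(m-1)\kappa$ for $n$ indices and $d_i=-\kappa$ for the others. Hence
$$\max_i|d_i|\to0,\qquad\sum_id_i^2=nm(m-1)\kappa^2\to2\sigma^2 .$$
Under $Q$, the log likelihood ratio of the alternative to $Q$ is $\frac12\sum_i\{\log(1+d_i)-d_iN_i^2\}$, with independent standard normal $N_i$. It converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$. The Neyman–Pearson lemma and Le Cam's third lemma give the bound.

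**Part (b).** The case $\sigma=0$ is trivial, so assume $\sigma>0$.

*Step 1: the statistic.* Let $c_L$ denote truncation to $[-L,L]$, with $L$ fixed. Put $a_0=2\rho\sqrt{1+\rho^2}$ and $b_0=1+2\rho^2$, and use (2) with
$$\phi=c_L(V),\qquad a=\lambda a_0c_L(Y-X_1),\qquad g=-\lambda b_0c_L(V).$$
For large $n$ all three functions are bounded by $L$. With $I$ as in Section S3, let $K^+=K+40L^2I$. Then $|K^+|\le64L^2$, and Lemma S1 gives $\mathbb EK^+\ge0$ throughout $\mathcal H_{\rm cal}$. Under $\mathcal A_\lambda$ we have $K^+=K$.

*Step 2: moments under the alternative.* Since $c_L$ is odd and 1-Lipschitz, $|S|\le|\lambda V|$. Also $S/\lambda\to p_LV$, where $p_L=\mathbb P(|N|\le L)$. Dominated convergence gives
$$\frac{\mathbb EK}{\lambda^2}\to-\mu_L:=\mathbb E\big[\{p_LV-a_0c_L(U)-b_0c_L(V)\}^2\big]-4a_0b_0\,\mathbb E[c_L(U)c_L(V)].$$
Since $a_0r=2\rho^2$, as $L\to\infty$ the right side tends to
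$$4\rho^4+a_0^2+4\rho^2a_0r-4a_0b_0r=-4\rho^2 .$$
Take $L$ large enough that $\mu_L>0$.

Put $e_j=\phi(\tilde Z_j)-S$, let $\bar e$ be their average, and let $G=S-a+D$. Then
$$K=\frac{(1+\lambda b_0)^2}{m(m-1)}\sum_{j\ne l}e_je_l+\{2(1+\lambda b_0)G+4\lambda b_0a\}\,\bar e+(G^2+4aD).$$
Given $(Z,Y)$, the $e_j$ are independent and centered, so these three terms are orthogonal. With $v_L=\mathbb E[c_L(N)^2]$, their $L^2$ norms are respectively
$$\{v_L+o(1)\}\binom m2^{-1/2},\qquad O(|\lambda|/\sqrt m),\qquad O(\lambda^2).$$
Let $s_n^2=\mathbb E[K^2]$ under the alternative. Because $m=o(\sqrt n)$, we have $ns_n^2\to\infty$.

If $\sigma<\infty$, then $m\lambda^2\to0$ and the first term dominates. Hence
$$\sqrt n\,\mathbb EK/s_n\to-\sigma_L,\qquad \sigma_L=\frac{\sigma\mu_L}{4\rho^2v_L}.\tag{7}$$
If $\sigma=\infty$, the bound $s_n=O(m^{-1}+\lambda^2)$ shows that (7) holds with $\sigma_L=\infty$.

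*Step 3: uniform level.* Fix $\epsilon>0$ and $z>z_\alpha$. Reject when both
$$\frac1n\sum_{i=1}^n(K_i^+)^2\le(1+\epsilon)s_n^2\qquad\text{and}\qquad\frac1{\sqrt n}\sum_{i=1}^nK_i^+<-z\sqrt{1+2\epsilon}\,s_n .$$
Consider any sequence of null models. If $\mathbb E[(K^+)^2]>(1+2\epsilon)s_n^2$, Chebyshev's inequality and the boundedness of $K^+$ show that the first event has probability at most $C_{L,\epsilon}/(ns_n^2)\to0$.

Otherwise, pass to a subsequence on which $\operatorname{Var}(K^+)/s_n^2\to v\le1+2\epsilon$. The summands $(K_i^+-\mathbb EK^+)/(\sqrt n\,s_n)$ are uniformly $o(1)$, so their sum converges to $\mathcal N(0,v)$. Since $\mathbb EK^+\ge0$ and $z>0$, the second event has limiting probability at most $\Phi(-z)<\alpha$. The test therefore has level $\alpha$ over $\mathcal H_{\rm cal}$ for all large $n$.

*Step 4: power.* Under the alternative, the first event has probability tending to one by Chebyshev's inequality. If $\sigma<\infty$, (7) implies $\operatorname{Var}(K)/s_n^2\to1$. The same central limit theorem then gives limiting power $\Phi(\sigma_L-z\sqrt{1+2\epsilon})$. If $\sigma=\infty$, Chebyshev's inequality gives limiting power one.

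Letting $L\to\infty$, $\epsilon\downarrow0$ and $z\downarrow z_\alpha$ yields $\liminf_n\beta_{n,m}(\lambda_n)\ge\Phi(\sigma-z_\alpha)$. ∎

### S5 Proof of Theorem 5

We work conditionally on $X_1$ and omit it from the notation. Put $\mu(v)=\mathbb E[Y\mid V=v]$, $\bar\mu=\int\mu\,d\pi$ and
$$f(v')=\int\mu(v)\{q(v,v')-1\}\,\pi(dv).$$
Then $|f|\le\epsilon$ and $\int f\,d\pi=0$.

*Step 1: a valid model with the same one-draw law.* Take densities relative to the product of the uniform law on $\{-1,1\}$ and $\pi\otimes\pi$. The law of $(Y,V,\tilde V)$ has density $\{1+y\mu(v)\}q(v,v')$. This is the average over $w\in\{-1,1\}$ of
$$Q_w(y,v,v')=\{1+y\mu(v)\}q(v,v')+w\Big\{cy+\frac{(1+y\bar\mu)f(v')+f(v)}{c}\Big\}.$$
The function $Q_w$ differs from $1+y\mu(v)+wcy\ge c$ by at most $4\epsilon/c\le c/2$. It is therefore positive, and it integrates to one.

By calibration, its $(y,v')$ marginal is
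$$(1+y\bar\mu+wcy)\{1+wf(v')/c\}.$$
Its $v$ marginal is $1+wf(v)/c$. Under $Q_w$, therefore, $\tilde V$ is independent of $Y$ and has the same law as $V$.

Draw a fair sign $w$, draw $(Y,V)$ from $Q_w$, and store $H=(w,Y)$. Let the kernel keep $(X_1,w)$ and draw $\tilde V$ from $Q_w$ given the stored label and $V$. It then replaces the stored label by a draw from $Q_w(y\mid v)$ at $v=\tilde V$. By the two properties just shown, this extended model is calibrated and valid, with $W=(X_1,w)$. By Lemma 1, it remains to bound the total variation distance between its visible law and the alternative.

*Step 2: the distance with $m$ draws.* The bounds on $Q_w$ give $|Q_w(v'\mid y,v)-1|\le16\epsilon/c^2$. Hence
$$Q_w(v'\mid y,v)=q(v,v')\{1+e_w(v')\},\qquad|e_w|\le17\epsilon/c^2 .$$
Fix $(Y,V)$, whose law is the same in both models. Let $w,w'$ be independent draws of the hidden sign given $(Y,V)$. Equality of the one-draw laws implies $\mathbb E_w[e_w(v')]=0$.

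The likelihood ratio of the $m$ draws is $\mathbb E_w\prod_j\{1+e_w(\tilde V_j)\}$. Its second moment under the alternative is
$$\mathbb E_{w,w'}\big[(1+\langle e_w,e_{w'}\rangle)^m\big],$$
where the inner product is taken under $q(v,\cdot)\,d\pi$. This inner product has mean zero and absolute value at most $b=289\epsilon^2/c^4$. The $\chi^2$ divergence for one unit is therefore zero if $m=1$. For $m\ge2$ it is at most
$$(1+b)^m-1-mb\le\binom m2b^2(1+b)^{m-2}.$$

Put $t=b\sqrt{nm(m-1)/2}$. If $t\le1/2$, then $(1+b)^{m-2}\le e^{\sqrt2\,t}<2.1$. The divergence for $n$ units is then at most $e^{2.1t^2}-1\le4t^2$, so the total variation distance is at most $t$. If $t>1/2$, the distance is at most $1<2t$. In both cases it is at most $2t\le410\,c^{-4}\epsilon^2\sqrt{nm(m-1)}$. ∎

## References

Akbar, U., Zaidi, Z., Kilbertus, N., Muandet, K. and Dai, B. (2026). Symmetry-informed causal partial identification. arXiv:2610.09230.

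Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika* 76, 633–642.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Annals of Statistics* 23, 221–233.

Kaushik, D., Hovy, E. and Lipton, Z. C. (2020). Learning the difference that makes a difference with counterfactually-augmented data. *International Conference on Learning Representations*.

Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. *Advances in Neural Information Processing Systems* 34.

Lee, Y., Barber, R. F. and Willett, R. (2023). Distribution-free inference with hierarchical data. arXiv preprint.

Monteiro, M., De Sousa Ribeiro, F., Pawlowski, N., Castro, D. C. and Glocker, B. (2023). Measuring axiomatic soundness of counterfactual image models. *International Conference on Learning Representations*.

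Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Annals of Statistics* 49, 2151–2177.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48, 1514–1538.

von Kügelgen, J., Sharma, Y., Gresele, L., Brendel, W., Schölkopf, B., Besserve, M. and Locatello, F. (2021). Self-supervised learning with data augmentations provably isolates content from style. *Advances in Neural Information Processing Systems* 34.

Zhou, Y.-H. and Sun, G. (2026). Robust estimation under spurious correlation via statistical counterfactual augmentation. arXiv preprint, October 2026.
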